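# Optimal spatial sampling and distributed compression of a Gauss–Markov field

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gauss–Markov field on the unit interval, i.i.d. in time, is observed by $k$ sensors that compress their samples separately. The entire field is to be reconstructed under mean-squared error. We determine the least total rate for all sensor locations, noise levels and distortion levels. Every code, even an interactive one, is matched by a single Gaussian test channel in rate and in the error at every point of the field. For a stationary field and noiseless sensors we then find the best $k$ locations, and with them the complete tradeoff among sampling, rate and distortion. The best sensors are equally spaced and centered. Their spacing grows with the rate, and below an explicit rate one sensor is as good as any number. The converse rests on an extension of the strong entropy power inequality to a segment whose interior points also send messages.

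**Index Terms.** Distributed source coding, Gauss–Markov field, sampling rate distortion function, sensor placement, strong entropy power inequality.

## I. Introduction

Consider a Gaussian field on $[0,1]$ that is drawn afresh at each time instant and measured at $k$ locations. Each sensor sees only its own samples. A decoder receives their messages and must reconstruct the field everywhere. We ask where the sensors should be placed and what total rate they need.

Boda [1], building on work with Narayan [2], characterizes the sampling rate distortion function (SRDf) of such a field when one encoder has access to all $k$ samples. For the stationary Gauss–Markov field, he shows that uniform spacing minimizes the distortion at infinite rate when both endpoints are sampled. He also observes that the best sampling set depends on the distortion level, and leaves that dependence undetermined. A single encoder is likewise assumed in the study of temporal sampling in [3].

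The field model of [1] comes from Kashyap, Lastras-Montaño, Xia and Liu [4], where the sensors encode separately. They show that the Berger–Tung scheme [5], [6] keeps the total rate bounded as the sensors become dense, in contrast with the scalar quantizers of [7]. Neuhoff and Pradhan [8] evaluate the limiting rate of that scheme for stationary fields. These are upper bounds on the optimal rate, and they are compared with the rate of a joint encoder.

Matching converses have been published for two encoders and for symmetric sources [9], [10], for the reconstruction of a single variable [11]–[13], and under sufficient conditions that restrict the covariance and the distortion [14]–[16]. They do not settle the sampled field. There the errors at neighboring sensors can be strongly correlated, almost all points to be reconstructed are unobserved, and some sensors may best be left idle. The Berger–Tung scheme with Gaussian test channels cannot be presumed optimal either, since lattice codes can beat it when an unobserved variable is reconstructed [17].

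We make two contributions. First, we characterize the distributed SRDf of a Gauss–Markov field, stationary or not, for arbitrary sensor locations and noise levels. Second, for the stationary field of [1], [4] with noiseless sensors, we minimize it explicitly over all sampling sets of size $k$, for every $k$ and every rate.

The main tool extends an inequality of Courtade and Jiao [18], which is a case of Courtade's strong entropy power inequality [19]. Their inequality concerns two encoders. Ours allows any number of further encoders between the two. We prove it along a monotone path, a method applied to the two-encoder inequality by Wang and Chen [20]. We also use the Fisher information inequalities of Stam and Blachman [21], [22], and Oohama's way of accounting for the rate spent on sensor noise [11]. The differential inequality in Lemma 8 is akin to the convexity of entropy along Schrödinger bridges [23].

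Section II sets up the model and Section III states the results. Section IV gives the achievability proofs and then the converse proofs.

## II. Preliminaries

Logarithms are natural, and $I(\cdot\wedge\cdot)$ denotes mutual information. Let $\{Z_t,\ t\in\mathbb R\}$ be the zero-mean Gaussian process with $\mathbb E[Z_sZ_t]=e^{-|s-t|}$. A *Gauss–Markov field* is a process
$$X_u=\sigma(u)Z_{t(u)},\qquad u\in[0,1],$$
where $\sigma$ is continuous and positive and $t(\cdot)$ is continuous and strictly increasing. The *stationary field* with covariance $p^{|u-u'|}$, $0<p<1$, has $\sigma\equiv1$ and $t(u)=Lu$, where $L=\ln(1/p)$.

A sampling set is a list $A=(a_1,\dots,a_k)$ of points of $[0,1]$. Put $s_j=t(a_j)$. After normalization, sensor $j$ observes
$$Y_j=Z_{s_j}+N_j .$$
The noises $N_j\sim\mathcal N(0,\nu_j)$, $\nu_j\ge0$, are independent of each other and of $Z$. Sensors may share a location, provided that at most one of them is noiseless. The fixed-set sampler of [1] is the case $\nu_j\equiv0$. All variables are repeated i.i.d. in time, and a superscript $n$ denotes a block of $n$ repetitions.

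**Definition 1.** An $n$-length *code* consists of a partition of $(\mathbb R^n)^k$ into finitely many Borel cells of product form $C_{1,m}\times\dots\times C_{k,m}$, together with decoders $\varphi_u(m)\in\mathbb R^n$ that are measurable in $u$. The *message* $M$ is the index of the cell containing $(Y_1^n,\dots,Y_k^n)$. The *rate* is $\frac1n\ln(\text{number of cells})$, and the distortion at $u$ is
$$D(u)=\tfrac1n\,\mathbb E\,|X_u^n-\varphi_u(M)|^2 .$$

Separate encoders yield such a code, of rate at most the sum of their rates. So does a finite interactive protocol in which the sensors take turns and hear all earlier transmissions, because the inputs leading to a given transcript form a product set.

**Definition 2.** A rate $R$ is *achievable* at distortion level $\Delta$ if, for every $\epsilon>0$ and all large $n$, some code has rate at most $R+\epsilon$ and $\int_0^1D(u)\,du\le\Delta+\epsilon$. The infimum of such rates is the *distributed SRDf* $R_A(\Delta)$. For noiseless sensors, let
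$$R_k(\Delta)=\inf_{|A|\le k}R_A(\Delta),\qquad R_\infty(\Delta)=\inf_kR_k(\Delta).$$

**Definition 3.** A *Gaussian test channel* is a vector $w=(w_1,\dots,w_k)$ with $w_j\ge0$ and $\nu_jw_j<1$. Sensor $j$ is *idle* if $w_j=0$. Otherwise it is *active*, and its output $U_j$ is $Y_j$ plus independent Gaussian noise of variance $1/w_j-\nu_j$. With $\mathbf\Sigma=[e^{-|s_i-s_j|}]$ and $\mathbf W=\operatorname{diag}(w)$, set
$$d_w(t)=\operatorname{Var}(Z_t\mid U),\qquad \mathcal R(w)=I(Y\wedge U)=\frac12\ln\det(\mathbf I+\mathbf\Sigma\mathbf W)+\frac12\sum_j\ln\frac1{1-\nu_jw_j}. \tag{1}$$

We use three standard results.

- *Berger–Tung bound* [5], [6] (see [14] for the matrix form). For every $w$, every $\epsilon>0$ and all large $n$, there are separate encoders of total rate at most $\mathcal R(w)+\epsilon$, and an estimate of $Y^n$ from their messages whose time-averaged error covariance is at most $\operatorname{Cov}(Y\mid U)+\epsilon\mathbf I$.
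- *Stam's inequality* [21] (see [19] for $n$ dimensions). A density on $\mathbb R^n$ with differential entropy $h$ and Fisher information $J$ satisfies $Je^{2h/n}\ge2\pi en$.
- *I-MMSE formula* [24]. Let $V_\gamma=\sqrt\gamma X+N$, where $X$ has finite variance and $N$ is standard Gaussian and independent of $(X,Q)$. Then $\frac d{d\gamma}I(X\wedge V_\gamma\mid Q)=\frac12\mathbb E|X-\mathbb E[X\mid V_\gamma,Q]|^2$.

## III. Results

### A. An arbitrary sampling set

Let $\Delta_{\min,A}=\int_0^1\operatorname{Var}(X_u\mid Y)\,du$.

**Theorem 1.** *Fix a Gauss–Markov field, a sampling set and noise variances $\nu_j\ge0$. For every code of rate $R$ there is a Gaussian test channel $w$ with*
$$\mathcal R(w)\le R\qquad\text{and}\qquad\sigma^2(u)\,d_w(t(u))\le D(u)\quad\text{for all }u\in[0,1]. \tag{2}$$
*For $\Delta>\Delta_{\min,A}$,*
$$R_A(\Delta)=\min\Big\{\mathcal R(w):\ \int_0^1\sigma^2(u)\,d_w(t(u))\,du\le\Delta\Big\}. \tag{3}$$

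*Remarks.* (i) Since (2) is pointwise, it also settles weighted criteria, peak criteria and separate constraints at chosen points. The sum rates of the two-encoder problem [10] and of the CEO problem [11], [12] are special cases.

(ii) Neither interaction nor time-sharing lowers the rate in (3).

(iii) The two-step reconstruction found in [1] remains optimal with separate encoders. The samples are estimated first, and the field is then obtained from those estimates by linear regression.

The next inequality is the reason that Theorem 1 needs no assumption about which sensors are idle. For a code with message $M$, write
$$i(t)=\tfrac1nI(Z_t^n\wedge M),\qquad i(t_0,t_1)=\tfrac1nI(Z^n_{[t_0,t_1]}\wedge M).$$

**Proposition 2.** *Let all $\nu_j>0$. For every code and all $t_0<t_1$, with $r=e^{-(t_1-t_0)}$,*
$$e^{-2i(t_0)-2i(t_1)}\ \ge\ e^{-2i(t_0,t_1)}\big(1-r^2+r^2e^{-2i(t_0,t_1)}\big). \tag{4}$$

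For separate encoders, none of which lies in $(t_0,t_1)$, this is the inequality of [18], [19].

### B. The best sampling set

We now take the stationary field and noiseless sensors. For $0<\delta<1$ and $\tau>0$ define
$$B(\delta,\tau)=\frac{1-\delta^2}{\delta\cosh\tau+\sqrt{\delta^2+\sinh^2\tau}},\qquad\chi(\delta,\tau)=\delta+B(\delta,\tau)\Big(\cosh\tau-\frac\tau{\sinh\tau}\Big).$$
The parameter $\delta$ will be the mean-squared error at each sensor.

**Theorem 3.** *Let $k\ge1$ and $0<\delta<1$. If $k\ge2$ and $\delta<1-p$, let $\tau$ be the unique root in $(0,L/(k-1))$ of*
$$\chi(\delta,\tau)=1-p\,e^{(k-1)\tau}. \tag{5}$$
*Otherwise let $\tau=0$. Put $\mu=\frac12(L-(k-1)\tau)$. Then $R_k(\Delta)=R$, where*
$$R=\frac12\ln\frac1\delta+\frac{k-1}2\Big(\operatorname{arsinh}\frac{\sinh\tau}\delta-\tau\Big), \tag{6}$$
$$L\Delta=2\mu-(1-\delta)(1-e^{-2\mu})+(k-1)\big[\delta\tau+B(\delta,\tau)(\tau\cosh\tau-\sinh\tau)\big], \tag{7}$$
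*and the last bracket is zero when $\tau=0$. The optimum is attained by the sampling set*
$$a_j=\frac{\mu+(j-1)\tau}L,\qquad j=1,\dots,k,$$
*which is the single point $1/2$ when $\tau=0$. As $\delta$ decreases from $1$ to $0$, the rate $R$ increases continuously from $0$ to $\infty$, and $\tau$ is nondecreasing.*

Thus equal spacing is optimal at every rate, and only the span of the array changes. For $R\le\frac12\ln\frac1{1-p}$, one sensor at the midpoint is optimal however many are available.

**Corollary 4.** *For $0<\delta<1-p$, we have $R_\infty(\Delta)=R$ with*
$$R=\frac12\ln\frac1\delta+\frac{1-\delta}{2\delta}\ln\frac{1-\delta}p,\qquad\Delta=\delta+\frac{1-\delta}L\Big(\ln\frac1{1-\delta}-\delta\Big). \tag{8}$$
*At all larger distortion levels, $R_\infty=R_1$.*

**Example 1.** Let $p=1/e$, as in [4]. One sensor is optimal up to $0.229$ nats. With two sensors and $0.98$ nats, the best locations are about $0.283$ and $0.717$. They give distortion $0.423$, against $0.457$ for one sensor. As the rate tends to infinity they move to about $0.221$ and $0.779$. At the level $\Delta=0.1$ considered in [4], the infimum of the rate over all sensor networks is about $5.43$ nats. ∎

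*Remark.* Our results concern the total rate and a one-dimensional field. We do not determine the region of individual rates, or the best sampling set for the joint encoder of [1].

## IV. Proofs

### A. Achievability proofs

We first describe the error profile of a Gaussian test channel. A *gap* is a connected component of $\mathbb R\setminus\{s_1,\dots,s_k\}$. Consider continuous functions $y:\mathbb R\to(0,\infty)$ that tend to $1$ at $\pm\infty$, are $C^2$ in the gaps, and have finite one-sided limits of $y'$ at the sensors. Call such a function a *$w$-solution* if
$$y''=y-y^{-3}\ \text{ in the gaps},\qquad\frac{y'(s+)-y'(s-)}{y(s)}=2\sum_{j:\,s_j=s}w_j\ \text{ at each sensor location }s. \tag{9}$$
Call it a *$w$-supersolution* if both relations hold with "$\le$". The differential equation is that of Ermakov and Pinney [25].

**Lemma 5.** *Let $d=d_w$ and $y_w=\sqrt{d}$.*

*(a) The function $y_w$ is a $w$-solution, and $|d'|\le2(1-d)$. To the left of all active sensors $d'=-2(1-d)$, and to their right $d'=2(1-d)$.*

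*(b) If $[t_0,t_1]$ contains all active sensors, then*
$$\frac12\ln\det(\mathbf I+\mathbf\Sigma\mathbf W)=-\frac14\ln\big(d(t_0)d(t_1)\big)+\frac12\int_{t_0}^{t_1}\Big(\frac1d-1\Big)dt. \tag{10}$$

*(c) Between consecutive active locations, $d(t)=\cosh\eta-\sinh\eta\cosh2(t-t^*)$ for some $\eta>0$ and $t^*\in\mathbb R$.*

*(d) Every positive solution of $y''=y-y^{-3}$ on $[t_0,t_1]$ satisfies*
$$y(t_0)\,y(t_1)\sinh\Big(\int_{t_0}^{t_1}y^{-2}dt\Big)=\sinh(t_1-t_0). \tag{11}$$

**Proof.** Write the variance of $Z_t$ given the outputs to the left of $t$ as $1/(1+P(t))$, and given those to the right as $1/(1+F(t))$. The two groups of outputs are conditionally independent given $Z_t$, so $1/d=1+P+F$. In the gaps,
$$P'=-2P(1+P),\qquad F'=2F(1+F).$$
Sensor $j$ makes $P$ jump by $w_j$ and $F$ by $-w_j$. It follows that $y_w'/y_w=P-F$. Now (9) follows from the identity
$$-2P(1+P)-2F(1+F)+(P-F)^2=1-(1+P+F)^2. \tag{12}$$
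The rest of (a) follows from $d'=2d(P-F)$ and $1-d=d(P+F)$.

By the chain rule for mutual information, the left side of (10) is half the sum of the jumps of $\ln(1+P)$. That function vanishes at $\pm\infty$ and has derivative $-2P$ in the gaps. So the left side equals $\int_{\mathbb R}P$, and by symmetry $\int_{\mathbb R}F$. It therefore equals $\frac12\int_{\mathbb R}(1/d-1)$. Outside $[t_0,t_1]$ we have $1/d-1=|d'|/(2d)$, which gives (b).

Between consecutive active locations, $y_w^2+y_w^{-2}-y_w'^2$ is constant and equals $2+4PFd>2$. Call it $2\cosh\eta$. Then $d''=4(d-\cosh\eta)$ and $d'^2=4[(\cosh\eta-d)^2-\sinh^2\eta]$, which gives (c).

For (d), the function $z(t)=y(t)\sinh\int_{t_0}^ty^{-2}$ satisfies $z''=z$, $z(t_0)=0$ and $z'(t_0)=1/y(t_0)$. ∎

**Lemma 6.** *Let $\tilde y$ be a $w$-solution and $y$ a $\phi$-supersolution, where $w,\phi\ge0$. Suppose that $w_j\ge\phi_j$ whenever $\tilde y(s_j)>y(s_j)$. Then $\tilde y\le y$. In particular, $y_w$ is the only $w$-solution.*

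**Proof.** Otherwise $\tilde y-y$ attains a positive maximum. Near that point its second derivative is positive in the gaps, because $x-x^{-3}$ is increasing, and any jump of its first derivative is nonnegative. It is thus strictly convex near a maximum, which is impossible. ∎

**Theorem 1.** Use a Berger–Tung code for $w$, with estimate $\hat Y^n$. Write $\mathbb E[X_u\mid Y]=c_u^TY$, and reconstruct $X_u$ at each time instant by $c_u^T\hat Y$. The residual $X_u-c_u^TY$ is independent of $Y^n$. Hence
$$D(u)\le\operatorname{Var}(X_u\mid Y)+c_u^T\big(\operatorname{Cov}(Y\mid U)+\epsilon\mathbf I\big)c_u=\sigma^2(u)\,d_w(t(u))+\epsilon|c_u|^2 .$$
Since $c_u$ is bounded, the right side of (3) is achievable. ∎

**Theorem 3.** Appendix A shows that $\chi$ increases strictly in each argument, with $\chi(\delta,0+)=\delta$. The right side of (5) decreases from $1-p$ to $0$. So the root is unique and is continuous and decreasing in $\delta$, and it tends to $0$ as $\delta\uparrow1-p$. The right side of (6) is decreasing in $\delta$ and nondecreasing in $\tau$. This proves the last sentence of the theorem.

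If $\tau=0$, one sensor at $L/2$ with $w=1/\delta-1$ gives (6) and (7). Denote its error profile by $d^\circ$.

Suppose that $\tau>0$, and define $\eta$ by $\sinh\eta=B(\delta,\tau)$. The definition of $B$ gives $\cosh\eta-\sinh\eta\cosh\tau=\delta$. Thus the *arc*
$$\cosh\eta-\sinh\eta\cosh2t,\qquad|t|\le\tau/2, \tag{13}$$
equals $\delta$ at both ends. Let $d^\circ$ be a translate of (13) on each of the $k-1$ intervals between the points $s_j=\mu+(j-1)\tau$. Outside $[\mu,L-\mu]$, at distance $x$ from that interval, let $d^\circ=1-(1-\delta)e^{-2x}$. Then $\sqrt{d^\circ}$ is a $w$-solution for
$$w_1=w_k=\frac{1-\delta+B\sinh\tau}{2\delta},\qquad w_j=\frac{B\sinh\tau}\delta\quad(1<j<k).$$
By Lemma 6, $d^\circ=d_w$. Formulas (10) and (11) show that $\mathcal R(w)$ is given by (6), and $\int_0^Ld^\circ$ is the right side of (7). ∎

**Corollary 4.** The construction just given works for any spacing. Fix $\mu=\frac12\ln\frac1{1-\delta}<L/2$, take $\tau=(L-2\mu)/(k-1)$, and let $k\to\infty$. Then (6) and (7) converge to (8). In (8), $R$ is continuous in $\delta$ and $\Delta$ is strictly increasing. Starting from a slightly smaller $\delta$ therefore shows that $R_\infty(\Delta)\le R$. ∎

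### B. Converse proofs

We show that the function $e^{-i(t)}$ of any code is a supersolution, and then prove Proposition 2. These two facts let us fit a Gaussian profile underneath the code at no extra rate. The optimization over sampling sets comes last.

Until further notice, all $\nu_j>0$. Fix a code and drop the superscript $n$. For random vectors in $\mathbb R^n$ write $\langle V,V'\rangle=\frac1n\mathbb E[V\cdot V']$ and $\|V\|^2=\langle V,V\rangle$. Appendix B justifies the differentiations and continuity statements below.

Discard the cells of Lebesgue measure zero and put $g_{j,m}(z)=\mathbb P(z+N_j\in C_{j,m})>0$. Then
$$\mathbb P(M=m\mid Z)=\prod_jg_{j,m}(Z_{s_j}),\qquad\sum_m\prod_jg_{j,m}(z_j)=1\quad\text{for all }z_1,\dots,z_k. \tag{14}$$
For $t$ in a gap define
$$g^-_{t,m}(z)=\mathbb E\Big[\prod_{s_j<t}g_{j,m}(Z_{s_j})\,\Big|\,Z_t=z\Big],\qquad g^+_{t,m}(z)=\mathbb E\Big[\prod_{s_j>t}g_{j,m}(Z_{s_j})\,\Big|\,Z_t=z\Big].$$
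By the Markov property, $\mathbb P(M=m\mid Z_t)=g^-_{t,m}(Z_t)\,g^+_{t,m}(Z_t)$. Set
$$\xi_t^\pm=\nabla\ln g^\pm_{t,M}(Z_t),\qquad P(t)=\|\xi_t^-\|^2,\qquad F(t)=\|\xi_t^+\|^2,\qquad S=1+P+F.$$
The score of the conditional density of $Z_t$ given $M$ is $\zeta_t=\xi_t^-+\xi_t^+-Z_t$. In particular, $\mathbb E[\zeta_t\mid M]=0$.

**Lemma 7.** *For $t$ in a gap and $t_1>t$,*
$$\mathbb E[\xi_t^-\mid Z_{[t,\infty)}]=0,\qquad\mathbb E[\xi_t^+\mid Z_{(-\infty,t]}]=0,\qquad\langle\xi_t^-,\xi_t^+\rangle=0,\qquad\|\zeta_t\|^2=S, \tag{15}$$
$$i'(t)=F-P,\qquad\partial_t\,i(t,t_1)=-P. \tag{16}$$
*The same holds when $M$ is augmented by a Gaussian observation of $Z_{t_1}$.*

**Proof.** Average the second identity in (14) over the arguments with $s_j<t$, using their law given $Z_t=z$. This gives
$$\sum_mg^-_{t,m}(z)\prod_{s_j>t}g_{j,m}(z_j)=1.$$
The gradient in $z$ yields the first claim, and the second is symmetric. A further average gives $\sum_mg^-_{t,m}(z)g^+_{t,m}(z')=1$ for all $z,z'$. Applying $\nabla_z\cdot\nabla_{z'}$ yields the third claim. The fourth follows from the first three.

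Within a gap, and up to additive constants,
$$n\,i(t)=\mathbb E\ln g^-_{t,M}(Z_t)+\mathbb E\ln g^+_{t,M}(Z_t),\qquad n\,i(t,t_1)=\mathbb E\ln g^-_{t,M}(Z_t).$$
Let $\mathcal L=\nabla^2-z\cdot\nabla$, which is self-adjoint for the standard Gaussian measure $\pi$ on $\mathbb R^n$. Then $\partial_tg^\pm=\mp\mathcal Lg^\pm$, and so
$$\frac d{dt}\sum_m\int g^+g^-\ln g^-d\pi=\sum_m\int g^+\big[(1+\ln g^-)\mathcal Lg^--\mathcal L(g^-\ln g^-)\big]d\pi=-\sum_m\int g^+\frac{|\nabla g^-|^2}{g^-}d\pi=-nP.$$
In the same way, $\mathbb E\ln g^+_{t,M}(Z_t)$ has derivative $nF$. This proves (16).

A Gaussian observation of $Z_{t_1}$ contributes its density as one more factor in (14), lying to the right of $t$. Each sum over $m$ is then accompanied by an integral over the observation, and the argument is unchanged. ∎

The functions $i(t)$ and $i(t,t_1)$ are continuous across the sensors. Integrating (16) therefore gives
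$$2\,i(t_0,t_1)=i(t_0)+i(t_1)+\int_{t_0}^{t_1}(S-1)\,dt. \tag{17}$$

**Lemma 8.** *Let $\phi_j=\|\nabla\ln g_{j,M}(Z_{s_j})\|^2$. Then $y(t)=e^{-i(t)}$ is a $\phi$-supersolution. Moreover $\nu_j\phi_j<1$, and*
$$\frac12\sum_j\ln\frac1{1-\nu_j\phi_j}\le\frac1nH(M\mid Z). \tag{18}$$

**Proof.** Since $n\,i(t)\le I(Z_t\wedge Y)$, we have $y\to1$ at $\pm\infty$.

Let $t<t'$ lie in one gap, and let $r=e^{-(t'-t)}$. Then $g^-_{t',m}(z)=\mathbb E\,g^-_{t,m}(rz+\sqrt{1-r^2}\,G)$ with $G$ standard Gaussian. Differentiating either the function or the Gaussian kernel gives
$$\xi^-_{t'}=r\,\mathbb E[\xi_t^-\mid Z_{t'},M]=\frac r{1-r^2}\,\mathbb E[Z_t-rZ_{t'}\mid Z_{t'},M].$$
By (15), $\xi_t^-$ is orthogonal to $Z_t-rZ_{t'}$. Combining the two expressions with weights $\lambda$ and $1-\lambda$, we obtain
$$P(t')\le\min_\lambda\,r^2\Big[\lambda^2P(t)+\frac{(1-\lambda)^2}{1-r^2}\Big]=\frac{r^2P(t)}{1+(1-r^2)P(t)}.$$
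Thus $P'\le-2P(1+P)$, and symmetrically $F'\ge2F(1+F)$. Since $y'/y=P-F$, (12) gives $y''/y\le1-S^2$.

Next, $y^2=e^{2h(Z_t\mid M)/n}/(2\pi e)$. Stam's inequality for each value of $M$, followed by Jensen's inequality, gives $S\ge y^{-2}$. Hence $y''\le y-y^{-3}$.

At a sensor location $s$, consider the vectors $\xi^-_{s-}$, $\xi^+_{s+}$ and $\nabla\ln g_{j,M}(Z_s)$ for $s_j=s$. They are pairwise orthogonal, by the argument used for (15). So $P$ jumps by $\sum_{s_j=s}\phi_j$ and $F$ jumps by the negative of this amount. This is the jump condition in (9).

Finally, $\nabla\ln g_{j,M}(Z_{s_j})=\mathbb E[N_j\mid Z,M]/\nu_j$. The Gaussian maximum entropy bound gives
$$\nu_j-\nu_j^2\phi_j=\|N_j-\mathbb E[N_j\mid Z,M]\|^2\ge\nu_j\,e^{-2I(Y_j\wedge M\mid Z)/n}.$$
The $Y_j$ are independent given $Z$. They are also independent given $(Z,M)$, because the cells are products. Hence $\sum_jI(Y_j\wedge M\mid Z)=I(Y\wedge M\mid Z)=H(M\mid Z)$, and (18) follows. ∎

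**Proposition 2.** By (17), inequality (4) is equivalent to
$$y(t_0)\,y(t_1)\sinh\Big(\int_{t_0}^{t_1}S\,dt\Big)\ge\sinh(t_1-t_0). \tag{19}$$
We move the left endpoint toward $t_1$ while revealing $Z_{t_1}$ with increasing precision.

*The functional.* Put
$$x_0=\int_{t_0}^{t_1}S\,dt,\qquad q=\frac1{e^{2x_0}-1},\qquad\kappa=1+2q.$$
For $\gamma\ge0$, let $V_\gamma=\sqrt\gamma Z_{t_1}+N$ with $N$ independent and standard Gaussian, and let $M_\gamma=(M,V_\gamma)$. For $t_0\le t<t_1$, write $\theta=t_1-t$. Let $i_\gamma(t)$ and $i_\gamma(t,t_1)$ be the informations defined with $M_\gamma$ in place of $M$. Define
$$x=2i_\gamma(t,t_1)-i_\gamma(t)-i_\gamma(t_1)+\theta,\qquad\Phi(t,\gamma)=\kappa x-i_\gamma(t)-i_\gamma(t_1)-\ln\sinh\theta.$$
Since $x=x_0$ at $(t_0,0)$, inequality (19) states that
$$\Phi(t_0,0)\ge\kappa x_0-\ln\sinh x_0. \tag{20}$$

*Its derivatives.* In the rest of this proof, $P,F,S,\xi_t^\pm$ and $\zeta_t$ refer to $M_\gamma$. By (16), $\partial_tx=-S$ and
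$$\partial_t\Phi=-2qS-2F-1+\coth\theta. \tag{21}$$
Put $\rho=e^{-\theta}$ and $v=1-\rho^2$, and let
$$\beta=\mathbb E[Z_{t_1}-\rho Z_t\mid Z_t,M_\gamma],\qquad\alpha=\mathbb E[Z_{t_1}\mid Z_t,M_\gamma]-\mathbb E[Z_{t_1}\mid M_\gamma].$$
The per-letter minimum mean-squared error for $Z_{t_1}$ is $v-\|\beta\|^2$ given $(Z_t,M_\gamma)$. It is larger by $\|\alpha\|^2$ given $M_\gamma$ alone. Also,
$$I(Z_t\wedge V_\gamma\mid M)=I(Z_{t_1}\wedge V_\gamma\mid M)-I(Z_{t_1}\wedge V_\gamma\mid Z_t,M).$$
The I-MMSE formula therefore gives
$$\partial_\gamma i_\gamma(t,t_1)=\partial_\gamma i_\gamma(t_1)=\tfrac12\big(v-\|\beta\|^2+\|\alpha\|^2\big),\qquad\partial_\gamma i_\gamma(t)=\tfrac12\|\alpha\|^2,$$
so that
$$\partial_\gamma\Phi=q\big(v-\|\beta\|^2\big)-\|\alpha\|^2. \tag{22}$$

The score $\zeta_t$ is a function of $(Z_t,M_\gamma)$ and has mean zero given $M_\gamma$. Together with (15), this gives
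$$\langle\alpha,\zeta_t\rangle=\langle Z_{t_1},\zeta_t\rangle=\langle\beta,\xi_t^+\rangle-\rho.$$
Expanding $\|\alpha+\lambda\zeta_t\|^2\ge0$, we get for every $\lambda$
$$\|\alpha\|^2\ge2\lambda\big(\rho-\langle\beta,\xi_t^+\rangle\big)-\lambda^2S. \tag{23}$$

*A monotone path.* Choose
$$\gamma(t)=\frac{\coth\theta-\coth(t_1-t_0)}{2q},\qquad\lambda=\frac{qv}\rho.$$
Then $\gamma(t_0)=0$ and
$$\gamma'q=\frac{2\rho^2}{v^2},\qquad\gamma'\lambda=\frac{2\rho}v,\qquad\gamma'\lambda^2=2q.$$
Combine (21)–(23). The terms in $S$ cancel. So do the constant terms, because $\coth\theta-1=2\rho^2/v$. What remains is
$$\frac d{dt}\Phi(t,\gamma(t))\le-2\Big\|\xi_t^+-\frac\rho v\,\beta\Big\|^2\le0. \tag{24}$$
This holds in every gap, and $\Phi(t,\gamma(t))$ is continuous across the sensors. It is therefore nonincreasing on $[t_0,t_1)$.

*The end of the path.* As $t\uparrow t_1$, we have $\gamma\to\infty$, $\gamma v\to1/q$ and $(1+\gamma)\sinh\theta\to1/(2q)$. Moreover,
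$$I(Z_{[t,t_1]}\wedge M\mid V_\gamma)=H(M\mid V_\gamma)-H(M\mid Z_{[t,t_1]})\to0,$$
since both entropies tend to $H(M\mid Z_{t_1})$. Hence
$$i_\gamma(t_1)=\frac12\ln(1+\gamma)+o(1),\qquad i_\gamma(t)=\frac12\ln\frac{1+\gamma}{1+\gamma v}+o(1).$$
Furthermore,
$$x\ge i_\gamma(t,t_1)-i_\gamma(t)\ge\tfrac1nI(Z_{t_1}\wedge V_\gamma\mid Z_t)=\tfrac12\ln(1+\gamma v)\to x_0.$$
It follows that
$$\Phi(t_0,0)\ge\liminf_{t\uparrow t_1}\Phi(t,\gamma(t))\ge(\kappa+1)x_0+\ln(2q)=\kappa x_0-\ln\sinh x_0,$$
which is (20). ∎

**Converse for Theorem 1.** Let $y$ and $\phi$ be as in Lemma 8. Map the box $\prod_j[0,\phi_j]$ to itself by sending $w_j$ to the point of $[0,\phi_j]$ nearest to $w_j+y_w(s_j)-y(s_j)$. This map is continuous, so Brouwer's theorem provides a fixed point $w$. It satisfies
$$y_w(s_j)>y(s_j)\ \Rightarrow\ w_j=\phi_j,\qquad\qquad y_w(s_j)<y(s_j)\ \Rightarrow\ w_j=0.$$
By the first implication and Lemma 6, $y_w\le y$ everywhere. The maximum entropy bound gives $\sigma^2(u)\,y^2(t(u))\le D(u)$. This proves the distortion claim in (2).

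If $w=0$, the rate claim is trivial. Otherwise let $t_0<\dots<t_l$ be the active locations. By the second implication, $y_w=y$ at each of them. Between consecutive ones, $y_w$ solves $y''=y-y^{-3}$ with no jumps. Comparing (11) with (19) gives
$$\int_{t_{h-1}}^{t_h}\frac{dt}{d_w}\le\int_{t_{h-1}}^{t_h}S\,dt,\qquad h=1,\dots,l.$$
This step uses the full strength of Proposition 2, since the code may employ sensors that $w$ leaves idle. By (10) and (17),
$$\tfrac12\ln\det(\mathbf I+\mathbf\Sigma\mathbf W)\le i(t_0,t_l)\le\tfrac1nI(Z\wedge M).$$
Adding (18) and using $w_j\le\phi_j$, we obtain $\mathcal R(w)\le H(M)/n\le R$.

Now allow noiseless sensors. Give each of them an added noise of variance $\epsilon$, and keep the same cells and decoders. Every $Y_j$ has a density, so the probability that the message changes tends to $0$ with $\epsilon$. The decoders take finitely many values, so $D(u)$ converges to its original value for each $u$. The test channels $w^\epsilon$ obtained above lie in the compact set $\{w:\mathcal R(w)\le R\}$ of the original problem. Any limit point satisfies (2).

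Finally, let $R$ be achievable at level $\Delta$. By (2), for each $\epsilon>0$ there is a $w$ with $\mathcal R(w)\le R+\epsilon$ and integrated distortion at most $\Delta+\epsilon$. Compactness shows that the minimum in (3) is attained and is at most $R$. ∎

**Converse for Theorem 3.** Let $d^\circ$ be the profile constructed in Section IV-A. Define
$$\delta'=1-e^{-2\mu},\qquad c=\frac1{2\delta\delta'},\qquad\psi(x)=\frac{c\,(x-\delta)(x-\delta')}x=cx+\frac1{2x}-c(\delta+\delta').$$
If $\tau>0$, then (5) says that $\delta'=\chi(\delta,\tau)>\delta$. If $\tau=0$, then $\delta'=1-p$.

Let $w$ be any test channel with at most $k$ noiseless sensors in $[0,L]$, and let $d=d_w$. By (10), the quantity $\mathcal R(w)+c\int_0^Ld$ differs by a constant from
$$\mathcal J(d)=-\frac14\ln d(0)-\frac14\ln d(L)+\int_0^L\psi(d(t))\,dt.$$
In view of Theorem 1, it suffices to prove that $\mathcal J(d)\ge\mathcal J(d^\circ)$. We split $\mathcal J$ into pieces and show that $d^\circ$ attains a lower bound for each.

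*The two ends.* Put
$$\bar\delta=\max(\delta,\delta'),\qquad b=-\tfrac12\ln\big(1-\min(\delta,\delta')\big)\le\mu.$$
On $[0,b]$, the profile $d^\circ$ satisfies $(d^\circ)'=-2(1-d^\circ)$ and decreases from $d_0=\delta+\delta'-\delta\delta'$ to $\bar\delta$. We claim that
$$-\frac14\ln d(0)+\int_0^b\psi(d)\ \ge\ -\frac14\ln d_0+\int_0^b\psi(d^\circ). \tag{25}$$
Write $d-d^\circ=(1-d^\circ)f$. Since $d'\ge-2(1-d)$, the function $f$ is nondecreasing. Both $-\ln$ and $\psi$ are convex, and $\psi'\ge0$ on $[\bar\delta,1]$. So the left side of (25) exceeds the right side by at least
$$-\frac{1-d_0}{4d_0}f(0)+\int_0^b\psi'(d^\circ)(1-d^\circ)f\,dt\ \ge\ f(0)\Big[-\frac{1-d_0}{4d_0}+\frac{\psi(d_0)-\psi(\bar\delta)}2\Big].$$
The bracket vanishes, because $\psi(\bar\delta)=0$ and $\psi(d_0)=(1-d_0)/(2d_0)$. This proves (25). The same bound holds on $[L-b,L]$.

If $\delta\ge1-p$, then $b=L/2$ and the proof is complete. Otherwise $\delta<\delta'$. The active sensors cut $[b,L-b]$ into at most two outer pieces and at most $k-1$ inner pieces. (If no sensor is active, then $d\equiv1$ and $\psi(d)>0$, so the total bound below holds trivially.)

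*Outer pieces.* Here $d$ is monotone and $|d'|=2(1-d)$. The function $\psi$ is negative exactly on $(\delta,\delta')$. A change of variable therefore gives
$$\int\psi(d)\,dt\ \ge\ E_{\rm out}:=\int_\delta^{\delta'}\frac{\psi(x)}{2(1-x)}\,dx,$$
and $E_{\rm out}<0$. The profile $d^\circ$ attains this value on $[b,\mu]$ and on $[L-\mu,L-b]$.

*Inner pieces* (for $k\ge2$). Let
$$G(\ell,\eta)=\int_{-\ell/2}^{\ell/2}\psi(\cosh\eta-\sinh\eta\cosh2t)\,dt.$$
Let $E(\ell)=G(\ell,\eta(\ell))$, where $\sinh\eta(\ell)=B(\delta,\ell)$. Thus $E(\ell)$ is the integral of $\psi$ over the arc of length $\ell$ whose end values are $\delta$. At $\eta=\eta(\ell)$ we have $\partial_\ell G=\psi(\delta)=0$, while (26) in Appendix A gives
$$\partial_\eta G=c\,\big(\delta'-\chi(\delta,\ell)\big)\sinh\ell.$$
Since $\eta'(\ell)<0$, the derivative $E'(\ell)$ has the sign of $\chi(\delta,\ell)-\delta'$. Hence $E$ is minimized at $\ell=\tau$, and $E(\tau)<E(0+)=0$.

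We show that every inner piece contributes at least $E(\tau)$. By Lemma 5(c), it is part of a concave curve $\cosh\eta-\sinh\eta\cosh2(t-t^*)$ with peak value $e^{-\eta}$.

- If $e^{-\eta}\le\delta$, the integrand is nonnegative.
- If $\delta<e^{-\eta}\le\delta'$, the integrand is nonpositive where the curve exceeds $\delta$ and nonnegative elsewhere. The integral is at least $E(\ell)$, where $\ell$ is the length of the part above $\delta$.
- If $e^{-\eta}>\delta'$, there are two negative stretches. A piece that meets both contains everything between them, so its integral is again at least $E(\ell)$. Any other piece has integral at least that of one stretch, namely
$$\int_\delta^{\delta'}\frac{\psi(x)\,dx}{2\sqrt{x^2-2x\cosh\eta+1}}.$$
This negative number decreases as $\eta$ increases to $\ln(1/\delta')$. At that value of $\eta$ it equals $E(\ell')/2$ for some $\ell'$, which is at least $E(\tau)$.

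Since $E_{\rm out}$ and $E(\tau)$ are negative, we conclude that
$$\int_b^{L-b}\psi(d)\ \ge\ 2E_{\rm out}+(k-1)E(\tau)=\int_b^{L-b}\psi(d^\circ).$$
Together with (25), this gives $\mathcal J(d)\ge\mathcal J(d^\circ)$. ∎

**Converse for Corollary 4.** Take $\delta'=\delta$ and $\mu=b=\frac12\ln\frac1{1-\delta}$. Let $d^\circ$ equal $\delta$ on $[\mu,L-\mu]$, and be as before outside that interval. Now $\psi\ge0$, and $\psi(d^\circ)=0$ on $[\mu,L-\mu]$. So (25) alone gives $\mathcal J(d_w)\ge\mathcal J(d^\circ)$ for every test channel, with any number of sensors. For $d^\circ$, the right side of (10) on $[0,L]$ and the mean $\frac1L\int_0^Ld^\circ$ are the two quantities in (8). Theorem 1 completes the proof of (8). The remaining distortion levels correspond to $\delta\ge1-p$ in Theorem 3, where the answer does not depend on $k$. ∎

## Appendix

### A. Calculations for arcs

Let $d(t)=\cosh\eta-\sinh\eta\cosh2t$ on $|t|\le\ell/2$, with end value $\delta=\cosh\eta-\sinh\eta\cosh\ell>0$. Solving for $\sinh\eta$ gives $\sinh\eta=B(\delta,\ell)$. Hence
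$$\chi(\delta,\ell)=\cosh\eta-\frac{\ell\sinh\eta}{\sinh\ell}.$$

Direct integration gives $\int d=\ell\cosh\eta-\sinh\eta\sinh\ell$. By (11), $x=\int1/d$ satisfies $\sinh x=(\sinh\ell)/\delta$. Consequently, at fixed $\ell$,
$$\delta\cosh x=\sqrt{\delta^2+\sinh^2\ell}=\cosh\eta\cosh\ell-\sinh\eta=-\partial_\eta\delta.$$
Differentiating in $\eta$, we obtain
$$\partial_\eta\int\frac{dt}d=\frac{\sinh\ell}\delta,\qquad\partial_\eta\int d\,dt=-\chi(\delta,\ell)\sinh\ell. \tag{26}$$

Since $\delta>0$, we have $\tanh\eta<1/\cosh\ell<\ell/\sinh\ell$. At fixed $\ell$, both $\delta$ and $\chi$ therefore decrease in $\eta$. So $\chi$ increases in $\delta$.

For the dependence on $\ell$, write
$$\chi(\delta,\ell)=\delta+(1-\delta^2)\,\frac{\coth\ell-\ell/\sinh^2\ell}{\delta\coth\ell+\sqrt{1+\delta^2/\sinh^2\ell}}.$$
The denominator decreases in $\ell$. The numerator vanishes at $0+$ and has derivative $2(\ell\coth\ell-1)/\sinh^2\ell>0$. So $\chi$ increases in $\ell$, starting from $\delta$.

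### B. Regularity

Assume that all $\nu_j>0$. Let $\mathcal G$ be generated by any of the conditioning variables $Z_t$, $Z_{[t,t_1]}$ and $V_\gamma$ of Section IV-B. Given $\mathcal G$, the observations are Gaussian. Their mean $\mathbf m$ is linear in the conditioning variables, and their per-letter covariance $\mathbf C$ lies in the compact set
$$\operatorname{diag}(\nu)\preceq\mathbf C\preceq\operatorname{Cov}(Y).$$
Thus $\mathbb P(M=m\mid\mathcal G)=p_m(\mathbf m,\mathbf C)$ is the Gaussian measure of a fixed set of positive Lebesgue measure. It is smooth, and it is at least $e^{-K(1+|\mathbf m|^2)}$ for a constant $K$ that depends only on the code and the model.

A derivative of $p_m$, divided by $p_m$, is the mean of a polynomial in the centered observations, conditioned on the cell. A standard Gaussian vector conditioned on an event of probability $\epsilon$ has $l$th absolute moment $O\big((1+\ln(1/\epsilon))^{l/2}\big)$. Hence $\ln p_m$ and all its derivatives grow at most polynomially in $\mathbf m$, uniformly in $\mathbf C$. The same reasoning applies to $g_{j,m}$ and $g^\pm_{t,m}$. For the augmented message, $g^+$ is a function of this kind multiplied by a Gaussian density.

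These bounds justify differentiation under the expectation and integration by parts. They also show that $P$ and $F$ are smooth in the gaps and have finite one-sided limits at the sensors.

The per-letter covariance of $\mathbf m$ is $\operatorname{Cov}(Y)-\mathbf C$, so $H(M\mid\mathcal G)$ is a continuous function of $\mathbf C$ alone. Each information in $\Phi$ is an explicit Gaussian term plus a difference of two such entropies, divided by $n$. It is therefore jointly continuous in $(t,\gamma)$, including at sensor locations, and smooth when $t$ lies in a gap and $\gamma>0$. Continuity in $\mathbf C$ also gives the two entropy limits used at the end of the proof of Proposition 2.
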